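# A Sharp Convergence Rate for Semi-Implicit Functional Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-implicit functional gradient flow (SIFG) moves particles so that their Gaussian perturbation approaches a target in Kullback–Leibler (KL) divergence. Zhang, Cheng and Zhang (2024) bounded its average squared Wasserstein gradient over $K$ steps by $\mathcal O(K^{-1/2})$ plus the score error, assuming bounded fifth moments and linearly growing velocities along the trajectory. We remove both assumptions and improve the rate to $\mathcal O(\sqrt{d+\log K}/K)$ in dimension $d$. For $n$ particles we prove the dimension-free rate $\mathcal O(\sqrt{\log n}/K)$, where the previous bound was $\mathcal O(n/K)$. We then show that, for a fixed noise level and smoothness constant, the smaller of our two rates is the exact worst-case rate under the best constant step size. The lower bound holds already for Gaussian targets. It comes from periodic orbits built on error-correcting codes.

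## 1 Introduction

Posterior distributions in Bayesian inference are usually known only up to normalization. Variational inference approximates them by minimizing the KL divergence over a tractable family. Particle-based methods, such as Stein variational gradient descent (Liu and Wang, 2016), represent the approximation by points that follow a descent direction.

The steepest direction in the Wasserstein geometry is hard to use, because the entropy is not smooth and explicit steps can break down (Xu and Li, 2025). One remedy is to mollify the particle distribution, as in blob methods for diffusion (Carrillo et al., 2019). Huix et al. (2024) studied Gaussian mollification for $n$ particles. Under a moment bound on the iterates, they proved an $\mathcal O(n/K)$ rate of convergence to stationarity. Zhang, Cheng and Zhang (2024) introduced SIFG, which treats a general particle distribution and learns its mollified score. Their rate does not involve $n$, but it is $\mathcal O(K^{-1/2})$ and needs stronger conditions on the iterates. They leave the justification of those conditions open.

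In this work we determine the rate of this iteration. Our contributions are as follows.

1. Assuming only a Lipschitz target score and an $L^2$ bound on the score error, we prove the rate $\sqrt{d+\log K}/K$ with explicit constants (Theorem 3.5).
2. For $n$ particles, we show that the smoothness constant of the objective grows like $\sqrt{\log n}$, whatever the dimension and the particle locations (Proposition 3.4). We also treat updates that sample the perturbation (Corollary 3.6).
3. We prove a lower bound that matches jointly in $K$, $d$ and $n$ (Theorem 3.8). In particular, no choice of constant step size gives $\mathcal O(1/K)$ uniformly in $n$.

Section 2 recalls the iteration and the earlier guarantees. Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Background

**Notations.** We write $W\sim\mathcal N(0,\mathbf I_d)$ for a Gaussian vector independent of everything else, and $\phi$ for the standard Gaussian density. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\odot$ is the coordinatewise product, and $I(\cdot\,;\cdot)$ is mutual information. Logarithms are natural. Let $\mathcal M_\infty$ be the set of laws on $\mathbb R^d$ with finite second moment. Let $\mathcal M_n$ be the set of finitely supported laws whose atoms all have mass at least $1/n$. It contains every empirical measure of $n$ particles.

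### 2.1 Semi-Implicit Functional Gradient Flow

Fix a target density $\pi$ and a noise level $\sigma>0$. For $Z\sim\mu$, let $\hat\mu$ be the density of $Z+\sigma W$. The objective and its Wasserstein gradient are
$$\hat{\mathcal F}(\mu)=D_{\rm KL}(\hat\mu\|\pi),\qquad g_\mu(z):=\nabla_{W_2}\hat{\mathcal F}(\mu)(z)=\mathbb E\,\nabla\log\frac{\hat\mu}{\pi}(z+\sigma W).$$
Given $\mu_0\in\mathcal M_\infty$ and estimates $f_k$ of $\nabla\log\hat\mu_k$, the iteration analyzed by Zhang, Cheng and Zhang (2024) is
$$\mu_{k+1}=(\mathrm{Id}+h_kv_k)_\#\mu_k,\qquad v_k(z)=\mathbb E\,(\nabla\log\pi-f_k)(z+\sigma W).\tag{2.1}$$
It preserves $\mathcal M_n$. We call it *exact* when $f_k=\nabla\log\hat\mu_k$. Stationarity is measured by
$$G_k:=\|\nabla_{W_2}\hat{\mathcal F}(\mu_k)\|^2_{L^2(\mu_k)}.$$

### 2.2 Existing Guarantees

Theorem 4.7 of Zhang, Cheng and Zhang (2024) bounds the average of $G_k$ by $\mathcal O(K^{-1/2})$ plus the average score error. Besides Assumptions 3.2 and 3.3 below, it requires uniformly bounded fifth moments and $\|v_k(z)\|\le A\|z\|+B$ for all $k$.

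Huix et al. (2024) consider the exact iteration for $n$ equally weighted particles and an $L$-Lipschitz target score. Assuming that the second moments stay below $m_2$, they obtain a $1/K$ rate governed by the smoothness constant
$$L+\frac{1+\sqrt n}{\sigma^2}+\frac{(2\sqrt n+n/2)\sqrt{m_2}}{\sigma^3}.\tag{2.2}$$
To our knowledge, these are the best previous stationarity bounds for (2.1).

## 3 Theoretical Analysis

### 3.1 Optimization Guarantees

The entropic part of $g_\mu$ is the gradient of $\psi_\mu(z):=\mathbb E\log\hat\mu(z+\sigma W)$. The Hessian of $\psi_\mu$ has no upper bound uniform in $\mu$. Our starting point is that $\psi_\mu$ has a smooth majorant which is very close to it on average.

**Lemma 3.1.** *For every $\mu\in\mathcal M_\infty$ and $r\ge\sqrt2$, there is a smooth function $\tilde\psi\ge\psi_\mu$ with*
$$\sup_z\|\nabla^2\tilde\psi(z)\|\le\frac{\sqrt d+r}{\sigma^2},\qquad \int(\tilde\psi-\psi_\mu)\,d\mu\le\tfrac12e^{-r^2/2}.$$

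The proof is in Appendix A.1.1. It uses two known facts. Mollifiers with exponential tails produce Lipschitz log-densities (see Carrillo et al., 2024), and Gaussian smoothing of a Lipschitz function has a Lipschitz gradient (Duchi et al., 2012). Here the exponential tails enter only the analysis, and the algorithm is unchanged.

We keep two of the four assumptions of Zhang, Cheng and Zhang (2024).

**Assumption 3.2.** The score estimates satisfy $\mathbb E_{\hat\mu_k}\|f_k-\nabla\log\hat\mu_k\|^2\le\epsilon_k<\infty$.

**Assumption 3.3.** The map $\nabla\log\pi$ is $L$-Lipschitz.

Define $\bar\epsilon=\frac1K\sum_{k<K}\epsilon_k$, where sums start at $k=0$, and
$$\beta(r)=L+\frac{2(1+\sqrt d+r)}{\sigma^2},\qquad \beta_n=L+\frac{2+\sqrt{2\log n}}{\sigma^2}.$$

**Proposition 3.4.** *Let Assumption 3.3 hold. Let $(Z,V)$ be any square-integrable pair with $Z\sim\mu$, and put*
$$\mathcal R=\hat{\mathcal F}(\mathrm{Law}(Z+V))-\hat{\mathcal F}(\mu)-\mathbb E\langle g_\mu(Z),V\rangle .$$

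*(a) For every $r\ge\sqrt2$,*
$$-\frac{L+\sigma^{-2}}2\,\mathbb E\|V\|^2\le\mathcal R\le\frac{\beta(r)}2\,\mathbb E\|V\|^2+e^{-r^2/2}.$$

*(b) If $(Z,V)$ takes finitely many values, each with probability at least $1/n$, then $\mathcal R\le\frac{\beta_n}2\mathbb E\|V\|^2$.*

Part (a) is an inexact smoothness inequality of the kind studied by Devolder et al. (2014). An additive defect $\delta$ costs only order $\sqrt{\log(1/\delta)}$ in curvature. Part (b) replaces (2.2) by $\beta_n$ and needs no moment bound. Summing these inequalities gives the main upper bound.

**Theorem 3.5.** *Let Assumptions 3.2 and 3.3 hold, and let $\Delta>0$ satisfy $\hat{\mathcal F}(\mu_0)\le\Delta$.*

*(a) If $r_k\ge\sqrt2$ and $0<h_k\le1/\beta(r_k)$, then*
$$\sum_{k<K}h_kG_k\le2\Delta+2\sum_{k<K}e^{-r_k^2/2}+\sum_{k<K}h_k\epsilon_k.\tag{3.1}$$
*In particular, the constant step $h=1/\beta(r_*)$ with $r_*=\sqrt{2\log(e+K/\Delta)}$ gives*
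$$\frac1K\sum_{k<K}G_k\le\frac{4\Delta}K\left(L+\frac{2+2\sqrt d+2\sqrt{2\log(e+K/\Delta)}}{\sigma^2}\right)+\bar\epsilon .\tag{3.2}$$

*(b) If $\mu_0\in\mathcal M_n$ with $n<\infty$, the constant step $h=1/\beta_n$ gives*
$$\frac1K\sum_{k<K}G_k\le\frac{2\Delta}K\left(L+\frac{2+\sqrt{2\log n}}{\sigma^2}\right)+\bar\epsilon .\tag{3.3}$$

Both results are proved in Appendix A.1.2. The score error enters with coefficient one, as in the earlier theorem. The number of steps needed to reach $\bar\epsilon+\delta$ drops from $\mathcal O(\delta^{-2})$ to $\mathcal O(\delta^{-1}\sqrt{\log(1/\delta)})$. Taking $r_k=2\sqrt{\log(k+2)}$ makes the middle term of (3.1) at most $2$, so the steps can also be chosen without knowing $K$ or $\Delta$.

### 3.2 Guarantees for Sampled Updates

In practice the expectation in (2.1) is sampled. Consider $n$ particles with empirical measure $\mu_k$, updated by
$$z^i_{k+1}=z^i_k+\frac hN\sum_{l=1}^N(\nabla\log\pi-f_k)(z_k^i+\sigma W_k^{i,l}).\tag{3.4}$$
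The $W_k^{i,l}$ are independent standard Gaussian vectors, drawn after $f_k$ has been chosen. For $N=1$ this is the particle update in Algorithm 1 of Zhang, Cheng and Zhang (2024), except that the training perturbations are not reused.

**Corollary 3.6.** *Let Assumption 3.3 hold, let Assumption 3.2 hold in expectation, and let $\hat{\mathcal F}(\mu_0)\le\Delta$. Put $\beta=\min\{\beta(r_*),\beta_n\}$ and $s=\sqrt d\,(L\sigma+\sigma^{-1})$. With $h=\min\{1/\beta,\sqrt{2N\Delta/(\beta s^2K)}\}$, the iteration (3.4) satisfies*
$$\frac1K\sum_{k<K}\mathbb E\,G_k\le\frac{4\beta\Delta}K+6s\sqrt{\frac{\beta\Delta}{NK}}+3\bar\epsilon .$$

The score of a finite Gaussian mixture has a closed form. Using it as $f_k$ gives an implementable method whose guarantee rests on Assumption 3.3 alone.

### 3.3 Lower Bounds

The factors $\sqrt d$, $\sqrt{\log K}$ and $\sqrt{\log n}$ arise from restrictions on the step size. The next result shows that larger steps can make the exact iteration oscillate forever.

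**Proposition 3.7.** *Let $\sigma=1$, $0<\theta\le1/8$, $R>0$ and $192/(\theta^2R)\le h\le2/\theta$. In each case below there are a Gaussian target, with precision eigenvalues in $[\theta/4,\theta]$, and a finitely supported $\mu_0$ with the following properties. All atoms have mass at least $e^{-R^2/2}$, we have $\hat{\mathcal F}(\mu_0)\le\frac d2\log\frac4\theta$, and the exact iteration with step $h$ satisfies $\mu_{k+2}=\mu_k$.*

*(a) In any dimension, one can arrange $G_k\ge\theta^2R^2e^{-R^2/2}/256$ for all $k$.*

*(b) If $R^2\in\{1,\dots,d\}$, one can arrange $G_k\ge\theta^2R^2/512$ for all $k$.*

The proof is in Appendix A.2.2. Up to a constant, the entropy of $\hat\mu$ is the mutual information between a particle and its perturbation. When the particles form a good code, this information saturates abruptly as the code is dilated past its decoding threshold. The resulting curvature is of order $R$, and the iteration jumps back and forth across the threshold.

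Let $\mathfrak G$ be the worst-case value of the exact iteration under the best constant step:
$$\mathfrak G=\inf_{h>0}\ \sup\Big\{\frac1K\sum_{k<K}G_k:\ \nabla\log\pi\text{ is $L$-Lipschitz},\ \mu_0\in\mathcal M_n,\ \hat{\mathcal F}(\mu_0)\le\Delta\Big\}.$$

**Theorem 3.8.** *Let $2\le n\le\infty$, $\theta=\min\{L\sigma^2,1/8\}$ and $\Delta_0=L\sigma^2+d\log(4/\theta)$. Suppose $K\ge\Delta\ge\Delta_0$, and put*
$$\Lambda=\sqrt{\min\{\log n,\ d+\log(K/\Delta)\}}.$$
*Then*
$$\frac{\Delta}{2200K}\Big(L+\frac{\theta^2\Lambda}{\sigma^2}\Big)\le\mathfrak G\le\frac{30\Delta}K\Big(L+\frac{\Lambda}{\sigma^2}\Big).\tag{3.5}$$
*If moreover $(\Delta/\theta^2)^4\le K\le\min\{n,e^{\Delta/2}\}$, then*
$$\mathfrak G\ge\frac{\Delta\sqrt{\log K}}{96\,\sigma^2K}.\tag{3.6}$$
*The lower bounds use only Gaussian targets. If $\Delta\ge\Delta_0+\log(8K)$, they remain true with $\min_{k<K}G_k$ in place of the average.*

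The proof is in Appendix A.2.3. The two sides of (3.5) differ by a factor that is bounded in terms of $L\sigma^2$ alone, and by an absolute factor once $L\sigma^2\ge1/8$. Inequality (3.6) shows that the coefficient $\sigma^{-2}$ of $\sqrt{\log K}$ is needed for small $\sigma$ as well. For $n=\infty$, the lower bounds also hold over absolutely continuous initial laws (Remark A.6).

## 4 Conclusion

The optimization guarantee for SIFG needs no moment or growth condition on the trajectory. For fixed $L$ and $\sigma$, and $K\ge\Delta\ge\Delta_0$, its worst-case rate under the best constant step is of order
$$\frac\Delta K\sqrt{\min\{\log n,\ d+\log(K/\Delta)\}}.$$

Like the theorem it improves, this result concerns stationarity and takes the score error as given. The lower bound does not cover variable steps or momentum. We also have not determined the sharp coefficient of $\sqrt d$ as $L\sigma^2\to0$.

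## A Proofs

Dividing all positions by $\sigma$ preserves $\hat{\mathcal F}$ and replaces $(\sigma,L,h,G_k,\epsilon_k)$ by $(1,L\sigma^2,h/\sigma^2,\sigma^2G_k,\sigma^2\epsilon_k)$. We therefore take $\sigma=1$ throughout. Write $\mathcal E(\mu)=\int\hat\mu\log\hat\mu$.

### A.1 Optimization Guarantees

#### A.1.1 Main Lemmas

We first collect standard properties of Gaussian mixtures.

**Lemma A.1.** *Let $Z\sim\mu\in\mathcal M_\infty$, $X=Z+W$, $p=\hat\mu$ and $\psi=\psi_\mu$.*

*(i) $\nabla\log p(x)=-\mathbb E[W\mid X=x]$ and $\|\nabla\log p(x)\|^2\le\mathbb E\|x-Z\|^2$.*

*(ii) $\psi$ is smooth and $\nabla^2\psi\succeq-\mathbf I$. For unit vectors $u$, $\partial_u^2\psi(z)=\mathbb E[\langle u,W\rangle\,\partial_u\log p(z+W)]$.*

*(iii) For every square-integrable $V$ coupled with $Z$,*
$$0\le\mathcal E(\mathrm{Law}(Z+V))-\mathcal E(\mu)-\mathbb E[\psi(Z+V)-\psi(Z)]\le\tfrac12\mathbb E\|V\|^2 .$$

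*Proof.* Differentiating $p(x)=\mathbb E\phi(x-Z)$ gives the identity in (i). Let $\ell=\log(p/\phi(0))$. By Jensen's inequality, $-\frac12\mathbb E\|x-Z\|^2\le\ell(x)\le0$. The function $\ell(x)+\|x\|^2/2=\log\mathbb Ee^{\langle x,Z\rangle-\|Z\|^2/2}$ is convex. Hence
$$0\ge\ell(x+\nabla\ell(x))\ge\ell(x)+\tfrac12\|\nabla\ell(x)\|^2,$$
which proves (i). These growth bounds justify differentiating $\psi=\phi*\log p$, and (ii) follows.

The middle expression in (iii) equals $D_{\rm KL}(\mathrm{Law}(Z+V+W)\|p)$. By joint convexity of the KL divergence, it is at most $\mathbb E\,D_{\rm KL}(\mathcal N(Z+V,\mathbf I)\|\mathcal N(Z,\mathbf I))=\frac12\mathbb E\|V\|^2$. ∎

*Proof of Lemma 3.1.* Put $\rho=\sqrt d+r$, $p=\hat\mu$ and
$$\tilde\phi(x)=\phi(x)\,e^{(\|x\|-\rho)_+^2/2},\qquad\tilde p=\mu*\tilde\phi,\qquad\tilde\psi=\phi*\log\tilde p .$$
Since $\tilde\phi\ge\phi$, we have $\tilde\psi\ge\psi_\mu$. Since $\|\nabla\log\tilde\phi(x)\|=\min\{\|x\|,\rho\}$, we have $\tilde p(x+y)\le e^{\rho\|y\|}\tilde p(x)$. Thus $\log\tilde p$ is $\rho$-Lipschitz, and for unit $u$,
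$$|\partial_u^2\tilde\psi(z)|=|\mathbb E[\langle u,W\rangle\,\partial_u\log\tilde p(z+W)]|\le\rho .$$

Gaussian concentration gives $\mathbb P(\|W\|>\sqrt d+t)\le e^{-t^2/2}$ for $t\ge0$ (Boucheron et al., 2013, Theorem 5.6). Therefore
$$\begin{aligned}\int(\tilde\psi-\psi_\mu)\,d\mu=\int p\log\frac{\tilde p}p&\le\int\tilde p-1=\int_0^\infty te^{t^2/2}\,\mathbb P(\|W\|>\rho+t)\,dt\\&\le e^{-r^2/2}\int_0^\infty te^{-rt}\,dt=\frac{e^{-r^2/2}}{r^2}.\end{aligned}$$
The claim follows from $r^2\ge2$. ∎

#### A.1.2 Proofs of Proposition 3.4, Theorem 3.5 and Corollary 3.6

*Proof of Proposition 3.4.* We have $\hat{\mathcal F}(\mu)=\mathcal E(\mu)-\mathbb E\log\pi(Z+W)$. By Assumption 3.3, the second term contributes at most $\frac L2\mathbb E\|V\|^2$ to $\mathcal R$ in absolute value. It remains to treat $\mathcal E$.

(a) The lower bound follows from Lemma A.1(ii) and (iii). For the upper bound, let $\psi=\psi_\mu$, $\rho=\sqrt d+r$ and $D=\tilde\psi-\psi$. Then $D\ge0$ and $\nabla^2D\preceq(\rho+1)\mathbf I$. Expanding $D(z-v)\ge0$ around $z$ gives
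$$\langle\nabla D(z),v\rangle\le D(z)+\tfrac{\rho+1}2\|v\|^2.$$
Consequently,
$$\begin{aligned}\psi(z+v)\le\tilde\psi(z+v)&\le\psi(z)+D(z)+\langle\nabla\psi(z)+\nabla D(z),v\rangle+\tfrac\rho2\|v\|^2\\&\le\psi(z)+\langle\nabla\psi(z),v\rangle+(\rho+\tfrac12)\|v\|^2+2D(z).\end{aligned}$$
By Lemma A.1(iii) and Lemma 3.1, the entropy contributes at most $(\rho+1)\mathbb E\|V\|^2+e^{-r^2/2}$.

(b) Suppose a finitely supported law $\nu$ gives mass at least $1/n$ to a point $z$. Then $\phi(\cdot-z)\le n\hat\nu$. Let $u$ be a unit vector and $\rho=\sqrt{2\log n}$. Lemma A.1(i) and the conditional Jensen inequality give
$$\mathbb E\big(|\partial_u\log\hat\nu(z+W)|-\rho\big)_+^2\le n\int\big(|\partial_u\log\hat\nu|-\rho\big)_+^2\,\hat\nu\le n\,\mathbb E\big(|\langle u,W\rangle|-\rho\big)_+^2\le ne^{-\rho^2/2}=1.$$
The last inequality uses $\phi(t+\rho)\le e^{-\rho^2/2}\phi(t)$ for $t\ge0$ in one dimension. By Lemma A.1(ii) and the Cauchy–Schwarz and Minkowski inequalities, $\partial^2_u\psi_\nu(z)\le1+\rho$.

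Now let $e(t)=\mathcal E(\mathrm{Law}(Z+tV))$ and $B=(2+\rho)\mathbb E\|V\|^2$. Apply Lemma A.1(iii) at $Z+tV$, together with the Hessian bound just proved. This shows that $e$ is differentiable, that $e'(0)=\mathbb E\langle\nabla\psi_\mu(Z),V\rangle$, and that for every $t$,
$$e(t+s)\le e(t)+se'(t)+\tfrac B2s^2+o(s^2).$$
For $B'>B$, no affine perturbation of $e(t)-B't^2/2$ can then have a local minimum, so this function is concave. Letting $B'\downarrow B$ gives $e(1)\le e(0)+e'(0)+B/2$. ∎

*Proof of Theorem 3.5.* Write $g_k=g_{\mu_k}$, and take norms and inner products in $L^2(\mu_k)$. Jensen's inequality and Assumption 3.2 give $\|v_k+g_k\|^2\le\epsilon_k$. By Lemma A.1(i), $g_k$ grows at most linearly. Hence $v_k\in L^2(\mu_k)$, and by induction every iterate lies in $\mathcal M_\infty$.

Apply Proposition 3.4(a) with $V=h_kv_k(Z)$. Since $h_k\beta(r_k)\le1$,
$$\hat{\mathcal F}(\mu_{k+1})-\hat{\mathcal F}(\mu_k)\le h_k\langle g_k,v_k\rangle+\frac{h_k}2\|v_k\|^2+e^{-r_k^2/2}\le\frac{h_k}2(\epsilon_k-G_k)+e^{-r_k^2/2}.\tag{A.1}$$
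Summing and using $\hat{\mathcal F}\ge0$ proves (3.1). Inequality (3.2) follows because $Ke^{-r_*^2/2}\le\Delta$. For (3.3), Proposition 3.4(b) gives (A.1) without the exponential term. ∎

*Proof of Corollary 3.6.* We follow the usual argument for stochastic gradients (Ghadimi and Lan, 2013). Condition on the current particles and on $f_k$, and let $e_k=\mathbb E_{\hat\mu_k}\|f_k-\nabla\log\hat\mu_k\|^2$. Each summand in (3.4) has mean $v_k(z^i_k)$. Its variance is at most its mean squared distance from $\nabla\log\pi(z_k^i)$.

Lemma A.1(i) gives $\mathbb E_{\hat\mu_k}\|\nabla\log\hat\mu_k\|^2\le d$. By Minkowski's inequality, the variance averaged over $i$ is therefore at most $(L\sqrt d+\sqrt d+\sqrt{e_k})^2\le2s^2+2e_k$.

Apply Proposition 3.4 to the realized displacements, with $i$ uniform, and take expectations. As in (A.1),
$$\mathbb E\hat{\mathcal F}(\mu_{k+1})-\mathbb E\hat{\mathcal F}(\mu_k)\le\frac h2(\epsilon_k-\mathbb EG_k)+\frac{\beta h^2}N(s^2+\epsilon_k)+\frac\Delta K .$$
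Summing bounds the average of $\mathbb EG_k$ by $4\Delta/(hK)+2\beta hs^2/N+3\bar\epsilon$. Substituting $h$ and using $4\sqrt2\le6$ completes the proof. ∎

### A.2 Lower Bounds

All targets below have the form $\pi=\mathcal N(0,\mathrm{diag}(\lambda)^{-1})$. For $Z\sim\mu$, we then have $g_\mu(z)=\lambda\odot z+\nabla\psi_\mu(z)$ and
$$\hat{\mathcal F}(\mu)=\frac12\sum_j\lambda_j\mathbb EZ_j^2-I(Z;Z+W)+\frac12\sum_j(\lambda_j-1-\log\lambda_j).\tag{A.2}$$
When a construction uses only $m\le d$ coordinates, we set $Z_j=0$ and $\lambda_j=\theta$ for $j>m$. The density $\hat\mu$ then factorizes, so these coordinates never move.

#### A.2.1 Main Lemmas

Let $\mathcal C$ be a subgroup of $(\{\pm1\}^m,\odot)$ and let $w\in(0,1]$. If $w<1$, we require $-\mathbf 1\in\mathcal C$. Let $S$ be uniform on $\mathcal C$ with probability $w$, and zero otherwise. For $a\in\mathbb R^m$, define
$$\mu^a=\mathrm{Law}(a\odot S),\quad X_a=a\odot S+W,\quad\mathcal I(a)=\frac{I(S;X_a)}w,\quad\tau_j(a)=\frac{\mathbb E\,\mathrm{Var}(S_j\mid X_a)}w .$$

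**Lemma A.2.** *(i) $\mathcal I$ is differentiable and even in each coordinate, and $\partial_j\mathcal I(a)=a_j\tau_j(a)$.*

*(ii) If $0\le a\le b$ coordinatewise, then $\mathcal I(a)\le\mathcal I(b)$ and $\tau_j(b)\le\tau_j(a)$.*

*(iii) One exact step sends $\mu^a$ to $\mu^{a^+}$, where $a_j^+=a_j(1-h\lambda_j+h\tau_j(a))$. The squared gradient norm at $\mu^a$ is $w\|a^+-a\|^2/h^2$.*

Part (i) is a form of the I-MMSE identity of Guo et al. (2005).

*Proof.* Up to an additive constant, $w\mathcal I(a)=-\mathcal E(\mu^a)$, which is invariant under coordinate reflections. Let $\psi=\psi_{\mu^a}$. Lemma A.1(iii) gives differentiability, and together with Lemma A.1(i) it gives
$$w\,\partial_j\mathcal I(a)=-\mathbb E[S_j\partial_j\psi(a\odot S)]=\mathbb E\big[S_j(X_{a,j}-a_j\mathbb E[S_j\mid X_a])\big]=w\,a_j\tau_j(a).$$

For (ii), a copy of $X_a$ is obtained from $X_b$ by multiplying coordinate $j$ by $a_j/b_j$ and adding independent Gaussian noise of variance $1-a_j^2/b_j^2$, with $0/0=0$. This cannot increase the information or decrease the expected conditional variance.

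For (iii), $\psi$ is invariant under multiplication by any $c\in\mathcal C$. Thus $\nabla\psi(c\odot a)=c\odot\nabla\psi(a)$, and $\nabla\psi(0)=0$ if $w<1$. The display above now gives $\partial_j\psi(a)=-a_j\tau_j(a)$, and (iii) follows. ∎

**Lemma A.3.** *Let $R\ge96$, and consider either of the following cases:*

- *(a) $m=1$, $\mathcal C=\{\pm1\}$ and $w=2e^{-R^2/2}$;*
- *(b) $m=R^2$ is an integer, $w=1$, and $\mathcal C$ is a suitable subgroup with $|\mathcal C|\le e^{R^2/2}$.*

*Then there are $H\in\mathbb R$ and $a^\circ\in\mathbb R^m$ with $\|a^\circ\|=R$ such that*
$$\mathcal I(a)\le H-\tfrac18(R^2-\|a\|^2)_+\ \text{ for all }a,\qquad\mathcal I(a^\circ)\ge H-3R.\tag{A.3}$$

*Proof.* (a) Put $H=R^2/2+1$. The Shannon entropy of $S$ is at most $wH$. Also $I(S;X_a)\le\mathbb E\,D_{\rm KL}(\mathcal N(aS,1)\|\mathcal N(0,1))=wa^2/2$. These two bounds give the first inequality.

Take $a^\circ=R$, and let $p$ be the density of $X_R$. Then
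$$\frac{p(R+W)}{\phi(W)}\le e^{-R^2/2}(1+e^{-RW}+e^{-2RW})\le3e^{-R^2/2+2R|W|}.$$
In $I(S;X_R)=\mathbb E\,D_{\rm KL}(\mathcal N(RS,1)\|p)$, drop the term $S=0$. By symmetry, $\mathcal I(R)\ge R^2/2-\log3-2R\ge H-3R$.

(b) Let $C(s)=I(\xi;\sqrt s\,\xi+W_1)$ for a uniform sign $\xi$. By Lemma A.2 with $m=w=1$, the derivative $C'(s)$ is half the expected conditional variance of $\xi$, and it is nonincreasing. Thus $C$ is concave and $C(1)\le1/2$. If $q$ is the posterior probability of $\xi=1$ at $s=1$, then
$$C'(1)=2\,\mathbb E[q(1-q)]\ge\mathbb E\min\{q,1-q\}=\mathbb P(W_1>1)>\tfrac18 .$$

Put $H=mC(1)$ and $\kappa=\lfloor H/\log2\rfloor$, so that $2^\kappa\le e^H\le e^{R^2/2}$. For any subgroup of size at most $2^\kappa$, we have $\mathcal I\le H$. Each $S_j$ is uniform or constant, and the noise coordinates are independent. Hence also
$$\mathcal I(a)\le\sum_jC(a_j^2)\le H-C'(1)(m-\|a\|^2).$$
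This proves the first inequality in (A.3).

For the second, we use the classical random coset code (Gallager, 1968). The loss of order $\sqrt m$ is the one familiar from finite-blocklength coding (Polyanskiy et al., 2010). Draw $c_0,\dots,c_\kappa$ independently and uniformly from $\{\pm1\}^m$. Encode a uniform message $M\in\{0,1\}^\kappa$ as $c(M)=c_0\prod_lc_l^{M_l}$, and let $X=c(M)+W$.

Codewords of distinct messages are uniform and pairwise independent. By Jensen's inequality conditional on $(M,c(M),X)$, the conditional entropy of $M$ given $X$ and the code satisfies
$$\mathbb E\log\sum_{M'}\frac{\phi(X-c(M'))}{\phi(X-c(M))}\le\mathbb E\log(1+2^\kappa e^{-\iota})\le\log2+\mathbb E(H-\iota)_+ ,$$
where
$$\iota\overset{d}{=}\sum_{j=1}^m\log\frac2{1+e^{-2(1+W_j)}}.$$
Each summand has mean $C(1)$ and is $2$-Lipschitz in $W_j$, so its variance is at most $4$. Hence $\mathbb E(H-\iota)_+=\frac12\mathbb E|H-\iota|\le\sqrt m=R$.

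Some realization of the code therefore has $I(M;X)\ge H-2\log2-R\ge H-3R$. Multiplying $X$ by $c_0$ preserves the information. Take $\mathcal C$ to be the group generated by $c_1,\dots,c_\kappa$, and $a^\circ=\mathbf 1$. ∎

The next lemma handles very small and very large steps.

**Lemma A.4.** *In the setting of Theorem 3.8, for every $h>0$ there are a Gaussian target with precisions at most $L$ and a Dirac mass $\mu_0$ with $\hat{\mathcal F}(\mu_0)<\Delta$ such that*
$$\frac1K\sum_{k<K}G_k\ge\Delta\max\Big\{\frac L{16K},\ \min\Big\{\frac L2,\frac1{8hK}\Big\}\Big\}.$$
*If $h\ge2/L$, then also $G_k\ge L\Delta$ for every $k$. If $\Delta\ge\Delta_0+\log(8K)$, the average may be replaced by the minimum.*

*Proof.* Let $\lambda_1\in(0,L]$, and start from the point $(\sqrt{\Delta/\lambda_1},0,\dots,0)$. Since $\nabla\psi_{\delta_z}(z)=0$, we have $G_k=\lambda_1\Delta(1-h\lambda_1)^{2k}$. By (A.2),
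$$\hat{\mathcal F}(\mu_0)<\tfrac12\big(\Delta+\Delta_0+\log(L/\lambda_1)\big).$$
Bernoulli's inequality gives $G_k\ge\lambda_1\Delta/2$ whenever $k\le1/(4h\lambda_1)$.

If $h\ge2/L$, the choice $\lambda_1=L$ gives $G_k\ge L\Delta$. Suppose $h<2/L$. For the average, take $\lambda_1=L$, so that at least $\max\{1,\min\{K,1/(4hL)\}\}$ indices $k<K$ satisfy $G_k\ge L\Delta/2$. For the minimum, take $\lambda_1=\min\{L,1/(4hK)\}$, which is at least $L/(8K)$. ∎

The last lemma gives an oscillation whose lower threshold on $h$ does not involve $\theta$.

**Lemma A.5.** *Let $0<\theta\le1/8$, $R\ge4.5$, $w:=e^{-R^2/2}\le\theta/6$ and $12/R\le h\le2/\theta$. There are a Gaussian target with precisions at most $\theta$ and a law $\mu_0$ with four atoms, each of mass at least $w/2$, such that*
$$\hat{\mathcal F}(\mu_0)\le R^2+\frac d2\log\frac1\theta,\qquad G_k\ge\theta^2w\ \text{ for all }k.$$

*Proof.* We use one coordinate. For $y\in[1,R]$, let
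$$Z\sim\nu_y=\tfrac{1-w}2(\delta_{R}+\delta_{-R})+\tfrac w2(\delta_y+\delta_{-y}).$$
Write $\hat\nu_y=p_++p_-+p_\circ$ for the contributions of $R$, $-R$ and $\pm y$. The posterior mean $\eta(x)=\mathbb E[Z\mid Z+W=x]$ is odd and nondecreasing, and
$$0\le1-\eta/R\le2(p_-+p_\circ)/\hat\nu_y .\tag{A.4}$$

Choose $\lambda_1=1-\mathbb E\eta(R+W)/R$. The gradient $g^y(z)=(\lambda_1-1)z+\mathbb E\eta(z+W)$ is then odd and vanishes at $\pm R$. Since $\eta\le0$ on $(-\infty,0]$,
$$\lambda_1\ge\mathbb P(W\le-R)\ge\phi(R+1)\ge e^{-R^2}.$$
Integrating (A.4) against $p_+$ gives $\frac{1-w}2\lambda_1\le\int\sqrt{p_+p_-}+2w\le\frac52w$. Thus $\lambda_1\le6w\le\theta$, and (A.2) gives the bound on $\hat{\mathcal F}(\nu_y)$.

At $y=1$, we have $p_+(1)=\frac{1-w}2e^{R-1/2}w\phi(0)\ge27w\phi(0)$ and $p_-(1)+p_\circ(1)\le1.01\,w\phi(0)$. By (A.4), $\eta(1)\ge0.9R$. Hence
$$\mathbb E\eta(1+W)=\int_0^\infty\eta(x)[\phi(x-1)-\phi(x+1)]\,dx\ge0.9R\;\mathbb P(0\le W\le2)\ge0.42R .$$
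It follows that $g^1(1)\ge0.42R-1\ge R/6\ge2/h$.

At $y=R$, we have $g^R(R)=0$. By continuity, some $y\in[1,R)$ satisfies $g^y(y)=2y/h$. Take $\mu_0=\nu_y$. Every step fixes $\pm R$ and exchanges $y$ with $-y$, so $G_k=4wy^2/h^2\ge\theta^2w$. ∎

#### A.2.2 Proof of Proposition 3.7

The condition on $h$ forces $R\ge96/\theta$, so Lemma A.3 applies. We treat its two cases together. In both, all atoms have mass at least $e^{-R^2/2}$.

**Step 1: the first point of the orbit.** Let $a$ maximize $\mathcal I(a)-\frac\theta2\|a\|^2$ over $\mathbb R^m$. A maximizer exists because $\mathcal I$ is bounded and continuous. By evenness we may take $a\ge0$. Lemma A.2(i) gives
$$\tau_j(a)=\theta\qquad\text{for all }j\in\mathcal A:=\{j:a_j>0\}.$$
Let $D=H-\mathcal I(a)$. Comparing $a$ with $a^\circ$, and using (A.3) and $\theta\le1/8$, we get
$$D\le3R+\tfrac\theta2(R^2-\|a\|^2)\le3R+\tfrac D2 .$$
Therefore
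$$D\le6R,\qquad\|a\|^2\ge R^2-48R\ge R^2/2.\tag{A.5}$$
Comparing $a$ with $0$ also gives $\frac\theta2\|a\|^2\le\mathcal I(a)$.

**Step 2: the second point.** Two-cycles of gradient descent are critical points of an auxiliary function (Litman, 2026). We use a variant of this idea in which one point is fixed and the target is chosen afterwards. For $t\in[1,\infty)^m$ with $t_j=1$ outside $\mathcal A$, define
$$J(t)=\sum_ja_j^2Q(t_j)-h\,[\mathcal I(t\odot a)-\mathcal I(a)],\qquad Q(x)=\int_1^x(1+h\theta s-s^2)\,ds .$$
Since $Q(x)\to-\infty$ as $x\to\infty$, the function $J$ has a maximizer $t$. Put $b=t\odot a$. For $j\in\mathcal A$,
$$\partial_jJ(t)=a_j^2\big(1+h\theta t_j-t_j^2-ht_j\tau_j(b)\big).$$
This vanishes if $t_j>1$. If $t_j=1$, it is nonpositive by maximality, and it equals $ha_j^2(\theta-\tau_j(b))\ge0$ by Lemma A.2(ii). In both cases,
$$t_j^2-h\theta t_j+ht_j\tau_j(b)=1.\tag{A.6}$$

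**Step 3: the target.** Set $\lambda_j=\theta-(t_j-1)/h$. By (A.6), $t_j^2-1\le h\theta t_j\le2t_j$. Thus $t_j\le3$, and
$$\frac{t_j-1}h\le\frac{\theta t_j}{t_j+1}\le\frac{3\theta}4 .$$
So $\lambda_j\in[\theta/4,\theta]$.

By Lemma A.2(iii), one step sends $a$ to $b$. For $j\in\mathcal A$, the next step sends $b_j$ to
$$b_j(1-h\lambda_j+h\tau_j(b))=a_j\big(t_j^2-h\theta t_j+ht_j\tau_j(b)\big)=a_j .$$
The other coordinates stay zero. Hence $\mu_0=\mu^a$ satisfies $\mu_{k+2}=\mu_k$ and $G_k=w\|b-a\|^2/h^2$ for all $k$. By (A.2) and the last inequality of Step 1, $\hat{\mathcal F}(\mu_0)\le\frac d2\log\frac4\theta$.

**Step 4: the amplitude.** For $u\ge0$, the condition $h\theta\le2$ gives
$$Q(1+u)=h\theta u-(1-\tfrac{h\theta}2)u^2-\tfrac{u^3}3\le h\theta u .$$
At $u=h\theta/4\le1/2$, we have $Q(1+u)\ge h\theta u-2u^2=h^2\theta^2/8$. Use this value in every coordinate of $\mathcal A$ as a competitor. By (A.5) and $h\ge192/(\theta^2R)$,
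$$J(t)\ge\frac{h^2\theta^2\|a\|^2}8-hD\ge\frac{h^2\theta^2\|a\|^2}{16}.$$
On the other hand, $\mathcal I(b)\ge\mathcal I(a)$, so
$$J(t)\le h\theta\sum_ja_j^2(t_j-1)\le h\theta\|a\|\,\|b-a\|.$$
Thus $\|b-a\|/h\ge\theta\|a\|/16$, and (A.5) gives $G_k\ge w\theta^2R^2/512$. Substituting $w=2e^{-R^2/2}$ proves (a), and substituting $w=1$ proves (b). ∎

#### A.2.3 Proof of Theorem 3.8

**The upper bound.** Let $\Lambda_1=\sqrt{d+\log(K/\Delta)}$. Since $K\ge\Delta$, we have $r_*\le1.7\Lambda_1$, and so $8(1+\sqrt d+r_*)\le30\Lambda_1$. For $n\ge2$, we also have $2(2+\sqrt{2\log n})\le30\sqrt{\log n}$. The upper bound in (3.5) follows from Theorem 3.5.

**The lower bound in (3.5).** Fix $h>0$, and let $\Gamma$ be the supremum in the definition of $\mathfrak G$. Lemma A.4 gives $\Gamma\ge L\Delta/(16K)$. Put
$$R^2=\big\lfloor\min\{\log n,\ \max\{d,\log(K/\Delta)\}\}\big\rfloor .$$
We claim that $\Gamma\ge\theta^2R\Delta/(1536K)$. This is trivial if $R=0$, so assume $R\ge1$. Note that $K\ge R$ and $L\ge\theta$.

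If $h\le192/(\theta^2R)$ or $h\ge2/\theta$, the claim follows from Lemma A.4. Otherwise, apply Proposition 3.7(b) when $R^2\le d$. When $R^2>d$, apply Proposition 3.7(a), noting that $e^{-R^2/2}\ge\Delta/K$ in that case. Either instance is admissible, because $e^{-R^2/2}\ge1/n$ and $\hat{\mathcal F}(\mu_0)<\Delta$. Either one has $G_k\ge\theta^2R^2\Delta/(512K)$ for all $k$. This proves the claim.

Finally, $\Lambda\le\sqrt2(R+1)$ and $\theta^2\le L/8$. Therefore
$$\frac\Delta K(L+\theta^2\Lambda)\le\Big(16\big(1+\tfrac{\sqrt2}8\big)+1536\sqrt2\Big)\Gamma\le2200\,\Gamma .$$

**The lower bound (3.6).** Take $R^2=\log K$ and $w=K^{-1/2}$. We have $K^{1/4}\ge\Delta/\theta^2$ and $\Delta\ge\log32$. Hence $R\ge4.5$, $w\le\theta/6$, $w/2\ge1/n$ and $LK\ge R$.

If $h\le12/R$ or $h\ge2/\theta$, Lemma A.4 gives $\Gamma\ge\Delta R/(96K)$. Otherwise, apply Lemma A.5. Its instance has $\hat{\mathcal F}(\mu_0)<\Delta$ because $\log K\le\Delta/2$. Since $K^{1/4}\ge R$, it satisfies $G_k\ge\theta^2K^{-1/2}\ge\Delta R/K$.

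Proposition 3.7 and Lemma A.5 bound every $G_k$ from below. The statement about $\min_{k<K}G_k$ therefore follows from the last sentence of Lemma A.4. ∎

**Remark A.6.** By Proposition 3.4(a), the map $Z\mapsto\hat{\mathcal F}(\mathrm{Law}(Z))+\frac{L+1}2\mathbb E\|Z\|^2$ is convex on $L^2$. Taking $r^2=4\log(1/\|V\|_{L^2})$ for small $V$ shows that it is Fréchet differentiable. The derivative of a Fréchet differentiable convex function is norm-continuous. Thus, for fixed $\pi$, $h$ and $k$, the quantity $G_k$ depends continuously on the initial random variable in $L^2$.

All instances used for Theorem 3.8 have $\hat{\mathcal F}(\mu_0)<\Delta$. Adding arbitrarily small Gaussian noise to them shows that, for $n=\infty$, the lower bounds hold with the supremum restricted to absolutely continuous initial laws.
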